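# Essential Dynamics to Any Accuracy: Geometric Error Bounds and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Martin's essential dynamics algorithm evaluates a policy for a stochastic Markov decision process (MDP) by running a deterministic MDP on means and covariances. Its error is of first order in the nonlinearity of the problem. This paper gives, for every degree $K\ge0$, a deterministic transform with $d(d+3)+\binom{d+K}{K}$ state variables, where $d$ is the original state dimension. For Lipschitz dynamics whose noise has a nondegenerate Gaussian component, the value error is of second order in the departure from a linear-quadratic-Gaussian problem, and it decreases geometrically in $K$. The constants do not depend on $d$, the nonlinearity need not be small, and no additional derivatives are required. Two lower bounds apply to all continuous deterministic transforms. The first shows that $\binom{d+\Theta(\log(1/\varepsilon))}{d}$ is the least number of state variables that guarantees accuracy $\varepsilon$. The second shows that, if the Gaussian component is dropped, no finite number of state variables improves on first order.

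## 1 Introduction

Policy search in a continuous MDP needs the values of many policies, and each value is an expectation over random trajectories. One way to avoid sampling is to summarize the distribution of the state by finitely many numbers that evolve deterministically. It is then natural to ask how many numbers a given accuracy requires.

Martin [14] uses the mean and the covariance. Let $M_\mu$ bound the second derivative of the mean of the next state, $M_\nu$ the first derivative of its covariance, and $M_r$ the third derivative of the reward. For a fixed horizon, his main theorem gives a value error of order $M_\mu+M_\nu+M_r$. The constant grows at least exponentially with the horizon, and the method has no parameter with which to reduce the error.

We replace this bound by

$$|V-V'|\le C\,(M_\mu+M_\nu+M_r)\,(M_\mu+M_\nu+\kappa)\,\beta^K,\qquad \beta<1. \tag{1}$$

Here $K$ is chosen by the user, and $\kappa$ measures how far the noise is from Gaussian. For Gaussian noise, $K=0$ already gives second order with $O(d^2)$ state variables. For contracting dynamics and discounted rewards, the constants are also independent of the horizon once $K$ is large enough.

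Section 2 explains the construction informally, and section 3 proves (1). Section 4 proves the lower bounds on two explicit problems. Section 5 compares the results with earlier work and describes their limits.

## 2 Overview of the Corrected Dynamics Algorithm

If the dynamics are linear and the reward is quadratic, two moments determine the value. In general we can write the dynamics as a linear part plus a remainder, and the reward as a quadratic part plus a remainder. The moment equations stay exact if we add the expectations of the remainders. These remainders have size $M_\mu+M_\nu+M_r$, so any error in the distribution used to average them is multiplied by that amount. This gives the first factor in (1).

We represent the distribution as a reference Gaussian times a polynomial of degree $K$. Linear Gaussian dynamics preserve this form, so only the departure from such dynamics creates terms of higher degree. This gives the second factor. Gaussian noise damps a Hermite polynomial exponentially in its degree, which gives the third.

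One difficulty remains. The true distribution can have heavier tails than the reference Gaussian, and then its Hermite series can diverge. We therefore reduce the weight of any transition that is more than $b$ times as likely as it would be under the linear model. This discards a probability of order $b^{-c}$ per step. In exchange, it bounds the amplification of errors by $b^{C}$ over any number of steps. When $b$ grows exponentially but slowly with $K$, both sources of error decrease geometrically.

> At each time, given the policy to be applied:
>
> 1. Fit linear dynamics and a quadratic reward under the reference Gaussian.
> 2. Average the remainders under the Gaussian times the current polynomial.
> 3. Use these averages to compute the reward and to advance the two moments.
> 4. Advance the reference Gaussian through the linear fit.
> 5. Advance the polynomial through the weighted true dynamics, and drop its Hermite terms of degree above $K$.

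*Figure 1: The corrected dynamics algorithm of degree $K$. The formulas are Eqs. (2)–(6).*

## 3 Derivation of the Corrected Dynamics Algorithm

Consider an MDP with states in $\mathbb R^d$, initial state $s_0$, discount $\gamma\in(0,1]$ and a set $\Pi$ of policies. For $\pi\in\Pi$, let $\mu_\pi(s)$ and $\nu_\pi(s)$ be the mean and covariance of the next state, and let $r_\pi(s)=r(s,\pi(s))$. As in [14], the actions of the deterministic MDP are policies. We therefore evaluate *plans* $\pi_0,\dots,\pi_n\in\Pi$, with value
$$V=\sum_{t=0}^n\gamma^t\,\mathrm E[r_{\pi_t}(s_t)].$$
A single policy is a constant plan. At time $t$ we omit the subscript $\pi_t$.

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of an array, and $\|\cdot\|_{\rm op}$ for the operator norm. For a random array, $\|X\|_k=(\mathrm E|X|^k)^{1/k}$. The integral of $\phi$ against a distribution $G$ is $G[\phi]$. The following conditions are assumed for every $\pi\in\Pi$.

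**(A) Smoothness.** The functions $\mu,\nu,r$ are $C^2,C^1,C^3$ respectively, and everywhere
$$\|\nabla\mu\|_{\rm op}\le L,\quad |\nabla^2\mu|\le M_\mu,\quad |\nabla\nu|\le M_\nu,\quad |\nabla^3r|\le M_r,\quad \nu\preceq MI .$$

**(B) Gaussian component.** Given $s$, the next state is obtained by drawing a pair $(y,\Gamma)$ with $I\preceq\Gamma\preceq MI$, and then drawing $s'\sim N(y,\Gamma)$. The variable $W=|y-\mu(s)|+|\Gamma-\nu(s)|$ satisfies $\mathrm E[W^k\mid s]^{1/k}\le\kappa\sqrt k$ for all $k\ge2$.

**(C) Size.** The number $M\ge2$ bounds $L$, $M_\mu$, $M_\nu$, $\kappa$ and $\sum_{j=0}^n(L+M_\nu/2)^j$.

Any positive lower bound on $\Gamma$ can be brought to $I$ by a change of units. Gaussian noise has $\kappa=0$. Gaussian noise plus any bounded disturbance is also allowed, and the law of $(y,\Gamma)$ need only be measurable in $s$. If $L+M_\nu/2<1$, one $M$ serves for all horizons. In this section, $C$ and $c$ denote positive constants that depend only on $M$.

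**The transform.** The deterministic state is $(m_t,\Sigma_t,e_t,S_t,f_t)$, starting from $(s_0,0,0,0,1)$. The reference Gaussian is $G_t=N(m_t,\Sigma_t)$. The vector $e_t$ and the symmetric matrix $S_t$ estimate the first two moments of $s_t-m_t$, and $f_t$ is a polynomial of degree at most $K$. In total there are $d(d+3)+\binom{d+K}{K}$ numbers.

The reference evolves by
$$m_{t+1}=G_t[\mu],\qquad A_t=G_t[\nabla\mu],\qquad \bar\nu_t=G_t[\nu],\qquad \Sigma_{t+1}=A_t\Sigma_tA_t^T+\bar\nu_t. \tag{2}$$
Writing $\hat s=s-m_t$, define the linear fit $\ell_t(s)=m_{t+1}+A_t\hat s$ and the remainders
$$\begin{aligned}
u_t&=\mu-\ell_t,\qquad v_t=\nu-\bar\nu_t,\qquad U_t=A_t\hat s\,u_t^T+u_t\hat s^TA_t^T+u_tu_t^T+v_t,\\
R_t&=r-G_t[r]-G_t[\nabla r]^T\hat s-\tfrac12\mathrm{tr}\big(G_t[\nabla^2r](\hat s\hat s^T-\Sigma_t)\big).
\end{aligned}\tag{3}$$

Split each transition into two stages: first $s^\circ\sim N(y,\Gamma-I/2)$, then $s'\sim N(s^\circ,I/2)$. Let $Z_t$ be the density of $N(y,\Gamma-I/2)$ divided by that of $N(\ell_t(s),\bar\nu_t-I/2)$, evaluated at $s^\circ$. The transition receives the weight $w_t=\min(1,b/Z_t)$, where
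$$\rho=\Big(1-\frac1{2M^3}\Big)^{1/4},\qquad \lambda=\frac{1-\rho^2}{1+\rho^2},\qquad b=3\rho^{-\lambda K/6}.$$
Let $H_\alpha$ be the orthonormal Hermite polynomials in the variable $\Sigma_{t+1}^{-1/2}(s'-m_{t+1})$. With $s\sim G_t$ followed by one true transition, set
$$f_{t+1}=\sum_{|\alpha|\le K}\mathrm E\big[f_t(s)\,w_t\,H_\alpha(s')\big]\,H_\alpha , \tag{4}$$
where $|\alpha|$ is the total degree. The moments and the reward are
$$e_{t+1}=A_te_t+G_t[f_tu_t],\qquad S_{t+1}=A_tS_tA_t^T+\bar\nu_t+G_t[f_tU_t], \tag{5}$$
$$r'_t=G_t[r]+G_t[\nabla r]^Te_t+\tfrac12\mathrm{tr}\big(G_t[\nabla^2r](S_t-\Sigma_t)\big)+G_t[f_tR_t]. \tag{6}$$
The transformed value is $V'=\sum_{t=0}^n\gamma^tr'_t$.

The four theorems treat in turn the distribution, the moments, the reward and the value. Put
$$\eta=M_\mu+M_\nu+\kappa,\qquad \zeta=M_\mu+M_\nu+M_r,$$
and let $x_t$ have distribution $G_t$.

**Theorem 1** *Assume (A)–(C). There are $C_1$ and $\beta\in(0,1)$, depending only on $M$, with the following property. Let $\delta=C_1\eta\beta^K$ and $\varepsilon_t=(1+\delta)^t-1$. For every $K\ge0$, every plan, every $t\le n$ and every real function $\phi$ for which the right side is finite,*
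$$\big|\mathrm E[\phi(s_t)]-G_t[f_t\phi]\big|\le\varepsilon_t\big(\|\phi(s_t)\|_2+\|\phi(x_t)\|_2\big).$$

**Theorem 2** *Under the same conditions,*
$$\big|\mathrm E[s_t-m_t]-e_t\big|\le CM_\mu\varepsilon_t,\qquad \big|\mathrm E[(s_t-m_t)(s_t-m_t)^T]-S_t\big|\le C(M_\mu+M_\nu)\varepsilon_t .$$

**Theorem 3** *If in addition $|G_t[\nabla r]|\le M$ and $|G_t[\nabla^2r]|\le M$, then $|\mathrm E[r(s_t)]-r'_t|\le C\zeta\varepsilon_t$.*

**Theorem 4** *If the conditions of Theorem 3 hold for all $t\le n$, then*
$$|V-V'|\le C\zeta\sum_{t=0}^n\gamma^t\varepsilon_t .$$
*In particular:*

1. *For every $K\ge0$, $|V-V'|\le C_n\,\zeta\eta\beta^K$, where $C_n$ depends only on $M$ and $n$.*
2. *If $n\delta\le1$, then $|V-V'|\le Cn^2\zeta\eta\beta^K$.*
3. *If $\gamma<1$ and $\delta\le(1-\gamma)/2$, then $|V-V'|\le C\zeta\eta\beta^K/(1-\gamma)^2$.*

**Proof:** We begin with four standard facts and three estimates. Let $k\ge2$, let $x$ be Gaussian with covariance at most $M^3I$, and let $\xi\sim N(0,I)$.

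- **(G1)** For an array-valued $C^1$ function $F$, $\|F(x)-\mathrm EF(x)\|_k\le C\sqrt k\,\|\nabla F(x)\|_k$. This is the Euclidean case of Pisier's inequality [17].
- **(G2)** For a real Lipschitz function $F$, $\|F(x)\|_k\le\|F(x)\|_2+C\sqrt k\,\mathrm{Lip}(F)$. This is Gaussian concentration [20].
- **(G3)** For a symmetric matrix $X$, $\|\xi^TX\xi-\mathrm{tr}X\|_k\le C(\sqrt k|X|+k\|X\|_{\rm op})$. This is the Hanson–Wright inequality [20].
- **(G4)** Under a Gaussian measure, the operator that multiplies Hermite polynomials of degree $j$ by $\rho^j$ is a contraction from $L^{1+\rho^2}$ to $L^2$. Polynomials of degree at most $K$ satisfy $\|h\|_4\le3^{K/2}\|h\|_2$. Both are forms of Nelson's hypercontractivity theorem [11].

Since $\nu=\mathrm E[\Gamma\mid s]+\mathrm{cov}(y\mid s)\succeq I$ and $\sum_{j\le n}L^{2j}\le M^2$, Eq. (2) gives $I\preceq\Sigma_t\preceq M^3I$ for $1\le t\le n$.

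*Distance from the reference.* By construction, $u_t$, $\nabla u_t$ and $v_t$ have mean zero under $G_t$. Also $|u_t|$ is $2L$-Lipschitz. So (G1) and (G2) give
$$\|u_t(x_t)\|_k\le C\min(kM_\mu,\sqrt k),\qquad \|v_t(x_t)\|_k\le C\sqrt k\,M_\nu. \tag{7}$$
Drive both processes by the same noise, with $x_0=s_0$:
$$s_{t+1}=y+\Gamma^{1/2}\xi_t,\qquad x_{t+1}=\ell_t(x_t)+\bar\nu_t^{1/2}\xi_t.$$
With $X=\Gamma^{1/2}-\bar\nu_t^{1/2}$,
$$s_{t+1}-x_{t+1}=(y-\mu(s_t))+(\mu(s_t)-\mu(x_t))+u_t(x_t)+X\xi_t .$$
Take the inner product of $\Gamma^{1/2}X+X\bar\nu_t^{1/2}=\Gamma-\bar\nu_t$ with $X$. This shows that
$$2|X|\le|\Gamma-\bar\nu_t|\le W+M_\nu|s_t-x_t|+|v_t(x_t)|.$$
Since $\|X\|_{\rm op}\le\sqrt M$, (G2) bounds the $L^k$ norm of $X\xi_t$, conditionally on $X$, by $|X|+C\sqrt k$. Hence
$$\|s_{t+1}-x_{t+1}\|_k\le(L+M_\nu/2)\|s_t-x_t\|_k+C\sqrt k,$$
and condition (C) gives
$$\|s_t-x_t\|_k\le C\sqrt k. \tag{8}$$

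*Size of the remainders.* Suppose $1\le l\le3$, $|\nabla^lF|\le M_F$ everywhere, and $G_t[\nabla^jF]=0$ for $0\le j<l$. Repeated use of (G1) gives $\|\nabla^jF(x_t)\|_8\le CM_F$ for these $j$. By Taylor's theorem,
$$|F(s_t)|\le\sum_{j<l}|\nabla^jF(x_t)|\,|s_t-x_t|^j+M_F|s_t-x_t|^l.$$
Hölder's inequality and (8) now give $\|F(s_t)\|_4\le CM_F$. Thus, evaluated at either $s_t$ or $x_t$, and for any fixed matrix $X$,
$$\|u_t\|_4\le CM_\mu,\qquad\|v_t\|_4\le CM_\nu,\qquad\|R_t\|_4\le CM_r,\qquad\|X\hat s\|_4\le C|X|. \tag{9}$$

*Size of the likelihood ratio.* Condition on $(s,y,\Gamma)$, and put
$$z=y-\ell_t(s),\qquad \Gamma_1=\Gamma-I/2,\qquad \Gamma_2=\bar\nu_t-I/2,\qquad \Delta=|z|+|\Gamma_1-\Gamma_2|.$$
Then $\Delta\le W+|u_t(s)|+|v_t(s)|$. Let $X=\Gamma_1^{1/2}\Gamma_2^{-1}\Gamma_1^{1/2}-I$. At $s^\circ=y+\Gamma_1^{1/2}\xi$,
$$\log Z_t=\tfrac12(\xi^TX\xi-\mathrm{tr}X)+z^T\Gamma_2^{-1}\Gamma_1^{1/2}\xi+\tfrac12z^T\Gamma_2^{-1}z+\tfrac12\big(\mathrm{tr}X-\log\det(I+X)\big).$$
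The eigenvalues of $\Gamma_1$ and $\Gamma_2$ lie in $[1/2,M]$. Therefore $|X|\le C\Delta$, the eigenvalues of $I+X$ lie in $[1/(2M),2M]$, and the last term lies in $[0,C|X|^2]$. By (G3), the conditional $L^k$ norm of $\log Z_t$ is at most
$$C\big(\Delta^2+\sqrt k\,\Delta+k\min(1,\Delta)\big). \tag{10}$$
Exchanging the two Gaussians shows that (10) also holds when $s^\circ\sim N(\ell_t(s),\Gamma_2)$.

Along the true trajectory, (7), (8) and the Lipschitz bounds on $u_t$ and $v_t$ give $\|\Delta\|_k\le C\sqrt k$. So $\|\log Z_t\|_k\le Ck$ for all $k\ge2$, which implies $\Pr(Z_t>b)\le Cb^{-c}$. Moreover, (9) gives $\|\Delta\|_4\le C\eta$. Since $\log b>1$,
$$\Pr(Z_t>b)\le\Pr(\Delta>1)+\mathrm E\big[|\log Z_t|^4;\ \Delta\le1\big]\le C\,\mathrm E\Delta^4\le C\eta^4.$$
The geometric mean of these two bounds is, for some $c_1>0$ depending only on $M$,
$$\Pr(Z_t>b)\le C\eta^2b^{-2c_1}. \tag{11}$$

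**Proof of Theorem 1:** Let $\bar{\mathrm E}$ denote expectation in the following reference experiment. Draw $s\sim G_t$ and then $(y,\Gamma)$ as in (B). Ignore this pair when drawing $s^\circ\sim N(\ell_t(s),\bar\nu_t-I/2)$, and finally draw $s'\sim N(s^\circ,I/2)$. Then $(s,s^\circ,s')$ is jointly Gaussian and $s'\sim G_{t+1}$. Define
$$P_tf(s')=\bar{\mathrm E}\big[f(s)\min(Z_t,b)\mid s'\big].$$
Norms of functions at time $t$ are taken under $G_t$.

Because $\min(Z_t,b)=Z_tw_t$, a change of measure gives
$$G_{t+1}[\phi\,P_tf]=\mathrm E[f(s)w_t\phi(s')],$$
where the right side uses $s\sim G_t$ and the true transition. This has two consequences. First, $f_{t+1}=JP_tf_t$, where $J$ is the orthogonal projection onto polynomials of degree at most $K$. Second, by induction, the unprojected functions $\bar f_t=P_{t-1}\cdots P_0\,1$ satisfy
$$G_t[\bar f_t\phi]=\mathrm E[w_0\cdots w_{t-1}\phi(s_t)].$$
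The product of the weights lies in $[0,1]$, and equals $1$ unless some $Z_j$ exceeds $b$. By Cauchy–Schwarz and (11),
$$\big|\mathrm E[\phi(s_t)]-G_t[\bar f_t\phi]\big|\le C\sqrt t\,\eta\,b^{-c_1}\|\phi(s_t)\|_2. \tag{12}$$
It remains to compare $f_t$ with $\bar f_t$.

*Smoothing.* Let $Tg=\bar{\mathrm E}[g(s^\circ)\mid s']$ and $p=1+\rho^2$. In an eigenbasis of $\Sigma_{t+1}$, the pairs of corresponding coordinates of $s^\circ$ and $s'$ are independent. The pair with eigenvalue $\sigma^2$ has correlation $(1-1/(2\sigma^2))^{1/2}\le\rho^2$. In standardized coordinates, $T$ is therefore the operator in (G4), followed by an operator that multiplies each Hermite polynomial of degree $j$ by a number in $[0,\rho^j]$. Hence
$$\|Tg\|_2\le\|g\|_p,\qquad \|(I-J)Tg\|_2\le\rho^K\|g\|_p. \tag{13}$$
Also $P_tf=T\,\bar{\mathrm E}[f(s)\min(Z_t,b)\mid s^\circ]$.

*Stability.* Since $\bar{\mathrm E}[Z_t\mid s]=1$, we have $\|P_tf\|_1\le\|f\|_1$. Since $1/p=\lambda+(1-\lambda)/2$, Eq. (13) and Hölder's inequality give
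$$\|P_tf\|_2\le b\|f\|_p\le b\,\|f\|_1^{\lambda}\|f\|_2^{1-\lambda}.$$
Put $B=b^{1/\lambda}$. Every $P_t$ then preserves the pair of conditions $\|f\|_1\le1$, $\|f\|_2\le B$. These hold on the unit ball of $L^2$. Thus any product of consecutive $P_t$, of whatever length, has $L^2$ operator norm at most $B$.

*One projection.* Let $f$ have degree at most $K$. By joint Gaussianity, $\bar{\mathrm E}[f(s)\mid s']$ also has degree at most $K$, so $I-J$ annihilates it. Using (13) and $1/p=1/2+\lambda/2$,
$$\|(I-J)P_tf\|_2\le\rho^K\big\|f(s)(\min(Z_t,b)-1)\big\|_p\le\rho^K\|f\|_2\,\|\min(Z_t,b)-1\|_{2/\lambda}.$$
For every $Z>0$ we have $|\min(Z,b)-1|\le b|\log Z|$. In the reference experiment, (7) gives $\|\Delta\|_k\le Ck\eta$. Since $\eta\le3M$, Eq. (10) then gives $\|\log Z_t\|_{2/\lambda}\le C\eta$. Therefore
$$\|(I-J)P_tf\|_2\le\delta_0\|f\|_2,\qquad \delta_0=C\eta b\rho^K .$$

*All projections.* Telescoping gives
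$$\bar f_t-f_t=\sum_{j<t}P_{t-1}\cdots P_{j+1}(I-J)P_jf_j .$$
Let $E_t=\|\bar f_t-f_t\|_2$. As $\|\bar f_j\|_2\le B$, we obtain $E_t\le B\delta_0\sum_{j<t}(B+E_j)$. By induction, and then by the binomial theorem with $B\ge1$,
$$E_t\le B\big((1+B\delta_0)^t-1\big)\le(1+B^2\delta_0)^t-1. \tag{14}$$
The choice of $b$ gives $b\le B=3^{1/\lambda}\rho^{-K/6}$, so $B^2\delta_0\le C\eta\rho^{K/2}$.

Take $\beta=\max(\rho^{1/2},\rho^{c_1\lambda/6})$ and $C_1$ large enough. Then (14) gives $|G_t[(\bar f_t-f_t)\phi]|\le\varepsilon_t\|\phi(x_t)\|_2$. The coefficient in (12) is at most $t\delta\le\varepsilon_t$. Adding the two errors proves the theorem. ■

**Proof of Theorem 2:** Given $s_t$, the vector $s_{t+1}-m_{t+1}$ has mean $A_t(s_t-m_t)+u_t(s_t)$ and covariance $\bar\nu_t+v_t(s_t)$. So the true moments obey (5), with $\mathrm E[u_t(s_t)]$ and $\mathrm E[U_t(s_t)]$ in place of $G_t[f_tu_t]$ and $G_t[f_tU_t]$.

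Apply Theorem 1 to the inner product of $u_t$ with an arbitrary unit vector. By (9),
$$|\mathrm E[u_t(s_t)]-G_t[f_tu_t]|\le CM_\mu\varepsilon_t .$$
For a symmetric matrix $X$ with $|X|=1$,
$$\mathrm{tr}(XU_t)=2u_t^TXA_t\hat s+u_t^TXu_t+\mathrm{tr}(Xv_t).$$
By (9), this function has $L^2$ norm at most $C(M_\mu+M_\nu)$ at both $s_t$ and $x_t$. Applying Theorem 1 and maximizing over $X$,
$$|\mathrm E[U_t(s_t)]-G_t[f_tU_t]|\le C(M_\mu+M_\nu)\varepsilon_t .$$
The two moment errors start at zero. At each step they are multiplied by at most $L$ and $L^2$ respectively, and increased by the amounts above. The claim follows because $\varepsilon_t$ is nondecreasing, $\sum_{j\le n}L^j\le M$ and $\sum_{j\le n}L^{2j}\le M^2$. ■

**Proof of Theorem 3:** By (3), $\mathrm E[r(s_t)]$ is given by (6) with the true moments in place of $e_t$ and $S_t$, and with $\mathrm E[R_t(s_t)]$ in place of $G_t[f_tR_t]$. By Theorem 2, the moments contribute an error of at most $C(M_\mu+M_\nu)\varepsilon_t$. By Theorem 1 and (9), the last term contributes at most $CM_r\varepsilon_t$. ■

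**Proof of Theorem 4:** Multiply the bound of Theorem 3 by $\gamma^t$ and sum. For part 1, use $\varepsilon_t\le n\delta(1+\delta)^n$ and $\delta\le3MC_1$. For part 2, use $\varepsilon_t\le2t\delta$ when $t\delta\le1$. For part 3,
$$\sum_{t\ge0}\gamma^t\varepsilon_t=\frac{\gamma\delta}{(1-\gamma)(1-\gamma-\gamma\delta)}\le\frac{2\delta}{(1-\gamma)^2}.\qquad■$$

These bounds are uniform over the plans that meet the conditions. A plan that maximizes $V'$ within any family of such plans is therefore optimal in that family for the stochastic MDP, up to twice the bound of Theorem 4.

## 4 Lower Bounds

A *deterministic model of dimension $N$* has a fixed initial state $z_0\in\mathbb R^N$, transitions $z_{t+1}=F_t(z_t,\pi_t)$ and rewards $r'_t(z_t,\pi_t)$. It is *continuous* if $F_t(z,\pi)$ is continuous in $\pi$, for the uniform distance between policies, at each reachable $z$. Nothing else is required, and the model may be built with full knowledge of the MDP. Its *error* is the supremum of $|V-V'|$ over plans. Both problems below have $s_0=0$ and any horizon $n\ge3$.

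**The Gaussian problem.** An action is a pair $(a,a')$ of real numbers. The dynamics and reward are
$$s'=\tfrac34s+(a,0,\dots,0)^T+\xi,\qquad \xi\sim N(0,I_d),\qquad r=s^{(1)}+a',$$
where $s^{(1)}$ is the first coordinate. Fix $M_\mu,M_r\in[0,1]$. The set $\Pi$ consists of the smooth policies $(\pi^{(1)},\pi^{(2)})$ whose components have first and second derivatives of norm at most $1/8$, with $|\nabla^2\pi^{(1)}|\le M_\mu$ and $|\nabla^3\pi^{(2)}|\le M_r$.

Theorem 4 applies with $M=8$ and $M_\nu=\kappa=0$, and gives an error of at most $C_nM_\mu(M_\mu+M_r)\beta^K$. Our transform is continuous here. Indeed $A_0$ has no effect, $A_t=G_t[\mu\hat s^T]\Sigma_t^{-1}$ for $t\ge1$, and dominated convergence applies to (4) when it is written in the reference experiment.

The transform of [14] has a first-order error on this problem. For the constant plan $\pi^{(1)}=M_\mu(1-\cos s^{(1)})/8$, $\pi^{(2)}=0$, it predicts the value $0$. The true value is at least $\gamma^2M_\mu(1-\exp(-1/2))/8$.

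**The bounded noise problem.** Here $d=1$, actions lie in $[-1,1]$, $\Pi$ contains all continuous policies, and $r(s)=M_r\,s(s^2-4)/6$. After action $a$, the next state is

- equal to $a$ with probability $1/4$,
- uniform on $[-1,1]$ with probability $1/4$,
- equal to $\pm2$ with probabilities $(11-3a^2)/96\mp a/16$,
- equal to $0$ otherwise.

Direct calculation gives $\mu\equiv0$ and $\nu\equiv1$. The states are bounded, so the hypotheses of [14] hold with arbitrarily small $M_\mu$ and $M_\nu$. Condition (B) fails.

**Theorem 5** *There is an absolute constant $\beta_0>0$ such that, for all $d\ge1$ and $K\ge0$, every continuous deterministic model of the Gaussian problem with dimension $N<\binom{d+K}{K}$ has error at least*
$$\gamma^3M_\mu(M_\mu+M_r)\,\beta_0^{K+1}.$$

**Theorem 6** *Every continuous deterministic model of the bounded noise problem, of any finite dimension, has error at least $\gamma^3M_r/1000$.*

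**Proof:** Both proofs use the antipodal argument from the theory of nonlinear widths [7]. Write $V(\pi,\psi)$ for the value of the plan that uses $\pi$ at time 1, $\psi$ at time 2, and the zero policy otherwise. Let $h\mapsto\pi_h\in\Pi$ be continuous on a sphere of dimension at least $N$. For any choice of $\psi_h\in\Pi$, put
$$D(h)=V(\pi_h,\psi_h)-V(\pi_h,0)-V(\pi_{-h},\psi_h)+V(\pi_{-h},0).$$
By the Borsuk–Ulam theorem, a continuous map from this sphere to $\mathbb R^N$ agrees at some pair of opposite points. So for some $h$, the policies $\pi_h$ and $\pi_{-h}$ lead to the same $z_2$. For that $h$, the corresponding combination of the model's four values is zero. Hence
$$\text{error}\ \ge\ \tfrac14\inf_h|D(h)|. \tag{15}$$

**Proof of Theorem 5:** Constants in this proof are absolute. Let $G=N(0,I_d)$ and $k=K+1$. Let $h$ range over the polynomials of degree at most $K$ with $G[h^2]=1$. They form a sphere of dimension $\binom{d+K}{K}-1\ge N$. We first turn $h$ into a function whose derivatives are bounded independently of $d$. Set
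$$\Psi=\big(k^{-j/2}\nabla^jh\big)_{j=0}^K,\qquad \Phi=1+|\Psi|^2,\qquad Q=1+(s^{(1)})^2+|s|^2/d,$$
$$g_h=\frac{h}{\Phi Q},\qquad \phi_h=s^{(1)}g_h-\partial_1g_h .$$

*Derivatives.* Differentiation shifts the entries of $\Psi$, so $|\nabla^i\Psi|\le k^{i/2}|\Psi|$ pointwise. For $i\le4$, the product and chain rules give
$$|\nabla^i\Phi|\le2^ik^{i/2}\Phi,\qquad |\nabla^i(1/\Phi)|\le Ck^{i/2}/\Phi,\qquad |\nabla^ih|\le k^{i/2}\Phi .$$
Also $|\nabla Q|\le2Q$, $|\nabla^2Q|\le4$ and $|s^{(1)}|\le Q$. Hence $1/Q$ and $s^{(1)}/Q$ have derivatives of orders $0$ to $4$ bounded by absolute constants. It follows that, for some $C_0\ge1$,
$$|\nabla^ig_h|,\ |\nabla^i\phi_h|\le M_K:=C_0k^2\qquad(0\le i\le3).$$
The map $h\mapsto g_h$ is odd. It is continuous in the uniform norm, because $g_h(s)$ is jointly continuous and $|g_h|\le1/Q$ vanishes at infinity.

*Correlation.* We have $G[|\nabla^jh|^2]\le k^j$, so $G[\Phi]\le K+2$. Also $G[Q]=3$. Hölder's inequality gives
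$$G[|h|^{2/3}]^3\le G[hg_h]\,G[\Phi]\,G[Q],\qquad 1=\|h\|_2\le\|h\|_{2/3}^{1/5}\|h\|_4^{4/5}.$$
By (G4), $\|h\|_{2/3}\ge9^{-K}$. Thus $G[hg_h]\ge81^{-K}/(3(K+2))$.

Let $x,\xi$ be independent with law $G$, and let $x'=\frac35x+\frac45\xi$. Let $\hat g_\alpha$ be the Hermite coefficients of $g_h$. The operator $\partial_1(s^{(1)}-\partial_1)$ is symmetric under $G$ and multiplies $H_\alpha$ by $\alpha_1+1$. Therefore
$$\mathrm E[g_h(x)\,\partial_1\phi_h(x')]=\sum_\alpha(3/5)^{|\alpha|}(\alpha_1+1)\hat g_\alpha^2\ \ge\ (3/5)^KG[hg_h]^2\ \ge\ \omega, \tag{16}$$
where $\omega=(3/5)^K81^{-2K}/(9(K+2)^2)$.

*Policies.* Put $\tau=M_\mu\omega/(8M_K^3)$ and
$$\pi_h=(\tau g_h,0),\qquad \psi_h(s)=\frac{\phi_h(4s/5)}{8M_K}\,(M_\mu,M_r).$$
Both belong to $\Pi$. Under $\pi_{\pm h}$ we may write $s_1=x$ and $\frac45s_2=x'\pm\frac45\tau(g_h(x),0,\dots,0)^T$. By Taylor's theorem and (16),
$$\mathrm E_{h}[\phi_h(4s_2/5)]-\mathrm E_{-h}[\phi_h(4s_2/5)]\ \ge\ \tfrac85\tau\omega-\tau^2M_K^3\ \ge\ \tau\omega .$$
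After time 2 the dynamics and reward are linear, so
$$V(\pi,\psi_h)-V(\pi,0)=\Big(\gamma^2M_r+M_\mu\sum_{t=3}^n\gamma^t(3/4)^{t-3}\Big)\frac{\mathrm E[\phi_h(4s_2/5)]}{8M_K}.$$
Hence $D(h)\ge\gamma^3M_\mu(M_\mu+M_r)\,\omega^2/(64M_K^4)$. For a small absolute $\beta_0$, we have $\omega^2/(256M_K^4)\ge\beta_0^{K+1}$ for all $K$. Now apply (15). ■

**Proof of Theorem 6:** Let $h$ range over the polynomials in one variable of degree at most $N$ whose coefficient vector has norm 1. For a large number $k$, let $\sigma_h$ be $kh$ clipped to $[-1,1]$. Define
$$\pi_h(s)=\max(0,1-|s-1|)\,\sigma_h(s),\qquad \psi_h(s)=\pi_h(s)-\pi_h(-s).$$
Both belong to $\Pi$, and $h\mapsto\pi_h$ is odd and continuous.

The functions $r$ and $r\circ\psi_h$ are odd and vanish at $\pm2$. For any such function $F$, we have $\mathrm E[F(s')\mid a]=F(a)/4$. The state $s_1$ has density $1/8$ on $[-1,1]$, together with atoms at which $\pi_h$ vanishes. So
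$$D(h)=\frac{\gamma^3}{64}\int_0^1r\big(\psi_h(\pi_h(s))\big)\,ds .$$
If $s\in[0,1]$ and $|h(s)|\ge1/k$, then $\psi_h(\pi_h(s))=s$. The measure of the remaining points of $[0,1]$ tends to zero as $k\to\infty$. The convergence is uniform in $h$, because the sphere is compact and each $h$ has finitely many zeros.

Since $\int_0^1r=-7M_r/24$, the right side of (15) tends to $7\gamma^3M_r/6144\ge\gamma^3M_r/1000$. ■

Theorems 4 and 5 together determine the size of the best model. Let $N(\varepsilon)$ be the least dimension of a continuous deterministic model of the Gaussian problem with error at most $\varepsilon$. Put $\Lambda=\log\big(M_\mu(M_\mu+M_r)/\varepsilon\big)$. There are positive $c,C,\Lambda_0$, depending only on $n$ and $\gamma$, such that for every $d$ and all $\Lambda\ge\Lambda_0$,
$$\binom{d+\lfloor c\Lambda\rfloor}{d}\ \le\ N(\varepsilon)\ \le\ d(d+3)+\binom{d+\lceil C\Lambda\rceil}{d}.$$
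For fixed $d$, this is $\Theta(\log^d(1/\varepsilon))$. For fixed $\varepsilon$, it grows polynomially in $d$, with exponent $\Theta(\Lambda)$.

## 5 Discussion

Several parts of the construction are old. The deterministic MDP whose actions are policies, and the three smoothness constants, come from Martin [14]. Recursion (2) is statistical linearization [3]. Correcting a Gaussian by Hermite terms is the non-Gaussian closure used in random vibration [4], and capping a likelihood ratio is truncated importance sampling [10]. The contribution here is the combination of a cap and a projection that provably converges at a dimension-free geometric rate, together with the lower bounds.

Gaussian moment matching is used for policy search in PILCO [5] and for Bellman backups by Sharma and Precup [19]. Kuang and Lin [12] prove that it has a higher order of accuracy than linearization in residual networks, so a gain of one order at $K=0$ is not surprising. Messerer et al. [15] prove fourth-order suboptimality of nominal control as the noise vanishes. These approximations have a fixed order, and do not give arbitrary accuracy on a fixed problem.

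The closest convergent methods in discrete time use mixtures, quantization or kernel features. Figueiredo et al. [8, 9] give computable error certificates in Wasserstein distance and total variation, and they allow more general noise. However, quantizing a density with $N$ points leaves a Wasserstein error of order at least $N^{-1/d}$. Ren et al. [18] also exploit Gaussian noise, and obtain a performance gap that falls polynomially in the number of features. In fixed dimension, the error in Theorem 4 falls like $\exp(-cN^{1/d})$ in the number $N$ of state variables, and Theorem 5 shows that the exponent $1/d$ is optimal.

For diffusions, Hermite truncations have been studied in Hilbert space [6], and in high dimension for sparse divergence-free drifts [2], where the degree is polynomial in the inverse accuracy. Bal et al. [1] prove convergence of moment closures on the torus, with algebraic rates set by the smoothness of the coefficients and with constants that depend on the dimension. Rapid approximation of a single Gaussian mixture by matching moments is also known [13]. We know of no earlier dimension-free geometric bound for a closed recursion under (A)–(C), and of no earlier matching lower bound.

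The results have limits. Condition (B) and the global Lipschitz and covariance bounds are not assumed in [14]. Theorem 6 shows that some added condition is unavoidable, but (B) excludes degenerate noise such as that in the bicycle task of [14]. The Frobenius bounds may themselves grow with $d$ in an application. The constants $\beta$ and $\beta_0$ are far apart, and no sharpness is claimed for the dependence on $M_\nu$ or $\kappa$.

Finally, the theorems count state variables and treat the integrals in (2)–(6) as exact. They do not bound running time, and no experiments are reported. For one policy, or for a policy class of small capacity, sampling with fixed random numbers as in PEGASUS [16] may be cheaper. This is consistent with Theorem 5, which requires one model to be accurate for all smooth plans.

## Conclusion

For Lipschitz dynamics whose noise has a Gaussian component, the first-order error of the essential dynamics transform can be replaced by a second-order error that decreases geometrically with a chosen degree. The constants do not depend on the state dimension. The number of state variables is optimal among continuous deterministic models, up to a constant factor in the degree. Under the original hypotheses alone, first order is the best that any such model of finite dimension can guarantee.
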